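\documentclass[a4paper]{article}

\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,bm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheoremstyle{it_dotless}{0.5em}{0.5em}{\itshape}{}{\bfseries}{:}{\newline}{}
\newtheoremstyle{dotless}{0.5em}{0.5em}{}{}{\bfseries}{:}{\newline}{}
\theoremstyle{it_dotless}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{dotless}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\T}{\top}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\vect}[1]{\bm{#1}}
\newcommand{\matr}[1]{\mathbf{#1}}
\newcommand{\e}{\vect{e}}
\newcommand{\hth}{\hat{\vartheta}}
\newcommand{\hchi}{\hat{\chi}}
\newcommand{\tu}{\tilde{u}}
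\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}

\title{Binary eigenvalues can beat binary entries:\\ the moment hierarchy of the projection theta number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A graph colouring can be encoded by a matrix with binary entries, or by a projection matrix, which has binary eigenvalues. Silvestri showed that the basic SDP relaxation of the second encoding never exceeds the Szegedy number. He asked whether the encodings can be converted into each other, and whether binary entries always give the better relaxations. We answer both questions for the method of moments.
As tests for $k$-colourability, the two hierarchies simulate each other exactly, with a loss of a factor $O(k)$ in the stage. However, binary entries are not always better. We construct graphs with at most $k^{10}$ nodes and chromatic number $k+1$ on which the fourth stage of the projection hierarchy, rounded up, is exact, while the Lasserre hierarchy of the binary model accepts $k$ colours up to stage $\Omega(k/\log k)$. In terms of the number $n$ of nodes, a fixed stage of the projection hierarchy can beat $n^{1/2-\varepsilon}$ stages of the binary one.
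\end{abstract}

\section{Introduction}

\subsubsection*{Background}

There are two natural ways to write a colouring of a graph $G$ with $n$ nodes and $k$ colour classes as a matrix. The first uses the assignment matrix $\matr{U}\in\{0,1\}^{n\times k}$ or the partition matrix $\matr{U}\matr{U}^\T$, both of which have \emph{binary entries}. It leads to the Lov\'asz theta number, to the Szegedy number $\vartheta^+$ \cite{Szegedy94} and, through the method of moments \cite{Lasserre01}, to the Lasserre or sum-of-squares hierarchy for the chromatic number $\chi(G)$. This hierarchy is the usual benchmark for convex relaxations of colouring.

The second uses the projection matrix $\matr{R}=\matr{U}(\matr{U}^\T\matr{U})^{-1}\matr{U}^\T$. Its entry $r_{vw}$ is $1/s$ if $v$ and $w$ lie in a common class of size $s$, and $0$ otherwise. It has \emph{binary eigenvalues}, and its trace is the number of colours. Silvestri \cite{Silvestri17} described these matrices by quadratic equations and derived from them the projection theta number $\hth$. He proved that $\hth\leq\vartheta^+$ and that the difference can be $\Omega(n)$. He also found numerically that a strengthening obtained from the method of moments is still inexact on disjoint unions of cliques. This evidence favours binary entries, and his paper ends with two questions:
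\begin{enumerate}[(1)]
\item Can one modelling paradigm be converted into the other?
\item Are SDP relaxations based on binary entries always superior to those based on binary eigenvalues?
\end{enumerate}

\subsubsection*{Summary}

We answer both questions for the moment hierarchies of the two models. Let $\chi_t(G)$ and $\hchi_t(G)$ be the least numbers of colours accepted by stage $t$ of the binary model and of the projection model, respectively. Let $\hth_t(G)\leq\hchi_t(G)$ be the weaker bound that only minimizes the trace, as in \cite{Silvestri17}.

The answer to (1) is yes. Theorem \ref{thm:conversion} shows that for $D=2(k+1)(t+1)$ and every graph,
\begin{equation*}
\chi_D(G)\leq k\;\Rightarrow\;\hchi_t(G)\leq k
\qquad\text{and}\qquad
\hchi_D(G)\leq k\;\Rightarrow\;\chi_t(G)\leq k .
\end{equation*}

The answer to (2) is no, and this is our main result. Theorem \ref{thm:main} gives graphs with at most $k^{10}$ nodes such that
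\begin{equation*}
\lceil\hth_4(G)\rceil=\chi(G)=k+1,
\qquad\text{but}\qquad
\chi_t(G)\leq k\quad\text{for some } t=\Omega(k/\log k).
\end{equation*}
Thus an SDP of polynomial size determines $\chi(G)$ on graphs where the binary hierarchy needs size $\exp(n^{\Omega(1)})$. Moreover, the dependence on $k$ in the first implication above is optimal up to a logarithm. With a larger fixed stage in place of $4$, the separation reaches $n^{1/2-\varepsilon}$ stages (Theorem \ref{thm:sqrt}). The margin by which $\hth_4$ exceeds $k$ in our proof is $2^{-O(k)}$. Taking joins turns it into an additive gap $\Omega(n)$ against every fixed binary stage (Corollary \ref{cor:join}), which reverses the gap found in \cite{Silvestri17}.

The reason for the separation is that the projection model contains the reciprocals of the class sizes. Suppose that $m+1$ classes have sizes $b+x,b+1+x,\ldots,b+m+x$, where $x$ is a sum of $m$ binary variables. As Cauchy matrices are invertible, \emph{every} function of $x$ is a linear combination of the reciprocals of these sizes. We show that the fourth stage can use this to count, and so to see a parity obstruction that the binary hierarchy misses. The main technical obstacle is that the binary variables are not themselves variables of the projection model. We have to recover them from the single inequality that bounds the trace.

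\subsubsection*{Related Work}

The closest work is \cite{Silvestri17}, from which we take the projection model. The same matrices underlie the $k$-means relaxation of Peng and Wei \cite{Peng07}. Hierarchies for $\chi(G)$ in binary variables are compared in \cite{Gvozdenovic08}, and lower bounds for them are proved in \cite{Tulsiani09,Atserias19,Kothari21}. The only substantial result we import is Grigoriev's lower bound for parity constraints \cite{Grigoriev01}. We transfer it by polynomial substitution, as in \cite{Tulsiani09}. Our conversions use the reweighting of moment functionals by squares, see \cite{Barak17}.

Blekherman, Gouveia and Pfeiffer \cite{Blekherman16} showed that sums of squares with a common denominator can still need linear degree on the hypercube. Our argument uses many different denominators. Moment relaxations for sums of many rational functions appear in \cite{Bugarin16}. Counting by partial sums and interpolation is a known technique in stronger proof systems \cite{Grigoriev02,Forbes16,Impagliazzo20}, and the fact that sums of squares can follow a step-by-step algebraic derivation underlies \cite{Berkholz18}.

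For covering problems, the standard hierarchy can be improved by choosing its polynomials according to the instance \cite{Mastrolilli20}. In contrast, we apply the unmodified method of moments to both models. Sums of squares are optimal among SDP relaxations for the worst-case approximation of constraint satisfaction problems \cite{Lee15}. This does not conflict with our results, which compare relaxations instance by instance, with a growing number of colours.

\subsubsection*{Organization of the paper}

Section \ref{sec:prelim} defines the hierarchies and recalls the parity lower bound. Section \ref{sec:conversion} proves the conversion theorem. Section \ref{sec:graphs} constructs the separating graphs, and Section \ref{sec:fourth} analyses the projection hierarchy on them. Section \ref{sec:extension} reduces the number of nodes and enlarges the gap.

\subsection{Notation}

Vectors and matrices are bold, and $[n]=\{1,\ldots,n\}$. The characteristic vector of a set $I$ is $\e_I$, the all-ones vector is $\e$, and $\vect{x}(I)=\sum_{i\in I}x_i$. The adjugate of a square matrix $\matr{A}$ is $\adj(\matr{A})$. Graphs are simple, with node set $V(G)$ and edge set $E(G)$. Our bounds $\chi_t$, $\hchi_t$ and $\hth_t$ take as their argument the graph to be coloured, whereas $\vartheta^+$ and $\hth$ traditionally take its complement $\overline{G}$. Degrees of polynomial expressions are counted formally, that is, ignoring cancellations.

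\section{Preliminaries}\label{sec:prelim}

\subsection{The Method of Moments}

\begin{definition}
A \emph{moment functional of stage $t\geq 1$} for a system of polynomial equations is a linear map $L$ on the real polynomials of degree at most $2t$ such that $L(1)=1$, $L(f^2)\geq0$ whenever $\deg f\leq t$, and $L(fg)=0$ whenever $g=0$ is one of the equations and $\deg(fg)\leq 2t$.
\end{definition}

For fixed $t$, these conditions define an SDP of polynomial size. Given $L$, we put
\begin{equation*}
\|f\|:=L(f^2)^{1/2}\qquad(\deg f\leq t).
\end{equation*}
This is a seminorm, and it satisfies the Cauchy--Schwarz inequality $|L(fg)|\leq\|f\|\,\|g\|$.

We write $f\equiv g$ if $f-g$ is a sum of multiples of the equations, each of degree at most $\max(\deg f,\deg g)$. Congruences may be multiplied by polynomials. They imply $L(f)=L(g)$ up to degree $2t$, and $\|f-g\|=0$ up to degree $t$.

\subsection{The Two Models}

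\begin{definition}
The \emph{binary model} of $G$ with $k$ colours has variables $u_{vc}$ for $v\in V(G)$ and $c\in[k]$, and equations
\begin{equation}\label{eq:binary}
u_{vc}^2=u_{vc},\qquad u_{vc}u_{vc'}=0\;\;(c\neq c'),\qquad \sum_c u_{vc}=1,\qquad u_{vc}u_{wc}=0\;\;(vw\in E(G)).
\end{equation}
We let $\chi_t(G)$ be the least $k$ for which it has a moment functional of stage $t$.
\end{definition}

\begin{remark}
This hierarchy also captures the model in the partition matrix $\matr{X}=\matr{U}\matr{U}^\T$. The entries of $\matr{X}$ are quadratic in the columns $\vect{u}_c$ of $\matr{U}$, and
\begin{equation*}
\begin{pmatrix}k&\e^\T\\ \e&\matr{X}\end{pmatrix}\equiv\sum_{c\in[k]}\begin{pmatrix}1\\ \vect{u}_c\end{pmatrix}\begin{pmatrix}1\\ \vect{u}_c\end{pmatrix}^\T .
\end{equation*}
So a functional for \eqref{eq:binary} induces one for $\matr{X}$ that respects this semidefinite constraint, at the cost of a constant factor in the stage. In particular, $\vartheta^+(\overline{G})\leq\chi_2(G)$.
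\end{remark}

\begin{definition}
The \emph{projection model} of $G$ \cite{Silvestri17} has a symmetric matrix of variables $\matr{R}=(r_{vw})$ with columns $\vect{r}_v$, and equations
\begin{equation}\label{eq:projection}
\matr{R}\e=\e,\qquad r_{vw}=0\;\;(vw\in E(G)),\qquad r_{vw}(\vect{r}_v-\vect{r}_w)=\vect{0}\;\;(v,w\in V(G)).
\end{equation}
The last equations are called \emph{block-inducing}. To express $\matr{R}\geq\matr{0}$, we also require of its moment functionals that $L(r_{vw}f^2)\geq0$ for $\deg f<t$.

We let $\hth_t(G)$ be the infimum of $L(\tr\matr{R})$ over these functionals of stage $t$. We let $\hchi_t(G)$ be the least positive integer $k$ for which such a functional exists after adding the equation $\tr\matr{R}=k$.
\end{definition}

The block-inducing equations give $\sum_l r_{vl}r_{lw}\equiv\sum_l r_{vl}r_{vw}\equiv r_{vw}$, that is,
\begin{equation}\label{eq:idempotent}
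\matr{R}^2\equiv\matr{R}.
\end{equation}
Hence $L(\matr{R})$ is positive semidefinite and doubly stochastic, and it vanishes on the edges. These are the constraints that define $\hth(\overline{G})$. Since evaluation at a colouring is a moment functional of every stage, we obtain
\begin{equation}\label{eq:chain}
\hth(\overline{G})\leq\hth_t(G)\leq\hchi_t(G)\leq\chi(G).
\end{equation}

\subsection{Parity and Perfect Matchings}

\begin{theorem}[Grigoriev \cite{Grigoriev01}, see also {\cite[Section 4.1]{Hakoniemi19}}]\label{thm:grigoriev}
There are a constant $d_0$ and infinitely many $d_0$-regular graphs $B$ of odd order for which the unsolvable system
\begin{equation*}
x_i^2=x_i\quad(i\in E(B)),\qquad \prod_{i\ni b}(1-2x_i)=-1\quad(b\in V(B))
\end{equation*}
has a moment functional of stage $\Omega(|V(B)|)$.
\end{theorem}

For a graph $H$ with edge set $[m]$, the \emph{matching equations} are
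\begin{equation}\label{eq:matching}
x_i^2=x_i,\qquad x_ix_{i'}=0\;\;(i\neq i'\text{ with a common end}),\qquad\sum_{i\ni h}x_i=1\;\;(h\in V(H)).
\end{equation}
The following consequence is known \cite{Buss01,Grigoriev01,Austrin22}. We include the reduction for completeness.

\begin{lemma}\label{lem:matching}
There are infinitely many graphs $H$ of odd order and bounded degree, without isolated nodes, for which \eqref{eq:matching} has a moment functional of stage $\Omega(m)$.
\end{lemma}
\begin{proof}
Take $B$ from Theorem \ref{thm:grigoriev} and note that $d_0$ is even. Replace each node $b$ by a clique on $d_0+1$ nodes, and attach the $d_0$ edges at $b$ to distinct nodes of this clique. The resulting graph $H$ has odd order and $m=\Theta(|V(B)|)$ edges.

If an odd number of the old edges at $b$ is chosen, then an even number of nodes of the clique is left uncovered. Match these by a fixed rule. This expresses the variable of each clique edge as a polynomial in the $d_0$ old variables at $b$. Under this substitution, each equation in \eqref{eq:matching} becomes a polynomial $g$ of bounded degree in the variables at a single node $b$, and $g$ vanishes at all binary points of odd weight. Thus $g$ agrees with $\frac12g\cdot(1+\prod_{i\ni b}(1-2x_i))$ modulo the equations $x_i^2=x_i$. Composing the functional of Theorem \ref{thm:grigoriev} with the substitution therefore loses only a constant factor in the stage.
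\end{proof}

\section{Converting between the models}\label{sec:conversion}

The maps between $\matr{U}$ and $\matr{R}$ are rational, with one denominator for each colour. We clear these denominators by reweighting.

\begin{theorem}\label{thm:conversion}
Let $G$ be a graph, let $k,t\geq1$ and put $D=2(k+1)(t+1)$.
\begin{enumerate}[(i)]
\item If $\chi_D(G)\leq k$, then $\hchi_t(G)\leq k$.
\item If $\hchi_D(G)\leq k$, then $\chi_t(G)\leq k$.
\end{enumerate}
\end{theorem}
\begin{proof}
In both parts we may decrease $k$, and with it $D$, and assume that a functional $L$ of stage $D$ is given for exactly $k$ colours.

(i) Every monomial $\mu$ of degree at most $D$ satisfies $L(\mu)=\|\mu\|^2\geq0$. Among the monomials $\mu=\prod_{c\in C}u_{v_cc}$ with $C\subseteq[k]$ and $L(\mu)>0$, choose one with $|C|$ maximal. Then $C\neq\emptyset$, and $\|\mu u_{vc}\|=0$ for all $v$ and all $c\notin C$. Consequently,
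\begin{equation}\label{eq:usedcolours}
\Big\|\mu\Big(1-\sum_{c\in C}u_{vc}\Big)\Big\|=0\qquad\forall v\in V(G).
\end{equation}
Define
\begin{equation*}
s_c=\sum_vu_{vc},\qquad\omega=\mu\prod_{c\in C}s_c^t,\qquad\matr{R}^*=\sum_{c\in C}\frac{\vect{u}_c\vect{u}_c^\T}{s_c},\qquad L^*(f)=\frac{L(\omega^2f(\matr{R}^*))}{L(\omega^2)}.
\end{equation*}
For $\deg f\leq2t$, the expression $\omega^2f(\matr{R}^*)$ is a polynomial of degree at most $D$. Expanding $\omega^2$ into monomials shows $L(\omega^2)\geq L(\mu^{2t+2})=L(\mu)>0$, so $L^*$ is well-defined. For $\deg f\leq t$, already $\omega f(\matr{R}^*)$ is a polynomial, so $L^*(f^2)\geq0$. For $\deg f<t$,
\begin{equation*}
\omega^2r^*_{vw}f(\matr{R}^*)^2\equiv\sum_{c\in C}\sum_{l}\big(u_{vc}u_{wc}u_{lc}\,\omega f(\matr{R}^*)/s_c\big)^2
\end{equation*}
is a sum of squares of polynomials, so $L^*(r_{vw}f^2)\geq0$.

It remains to check the equations. We have
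\begin{equation*}
\tr\matr{R}^*-|C|=\sum_{c\in C}\sum_v\frac{u_{vc}^2-u_{vc}}{s_c},\qquad
r^*_{vw}(r^*_{vl}-r^*_{wl})=\sum_{c,c'\in C}\frac{u_{vc}u_{wc}(u_{vc'}-u_{wc'})u_{lc'}}{s_cs_{c'}}.
\end{equation*}
All numerators are congruent to $0$, and so are those of $r^*_{vw}$ for an edge $vw$. In any multiple of these equations of degree at most $2t$, the factor $\omega^2$ clears the denominators, so $L^*$ vanishes on it. Finally, $(\matr{R}^*\e)_v=\sum_{c\in C}u_{vc}$. By \eqref{eq:usedcolours} and Cauchy--Schwarz, $L^*$ also vanishes on the multiples of $\matr{R}\e=\e$. Hence $\hchi_t(G)\leq|C|\leq k$.

(ii) We look for one representative of each colour class. For $S\subseteq V(G)$, let $\matr{R}_S$ consist of the columns of $\matr{R}$ indexed by $S$, let $\matr{R}_{SS}$ be the principal submatrix, and put
\begin{equation*}
d_S=\det\matr{R}_{SS},\qquad\matr{Q}_S=d_S\matr{R}-\matr{R}_S\adj(\matr{R}_{SS})\matr{R}_S^\T,
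\end{equation*}
with $d_\emptyset=1$ and $\matr{Q}_\emptyset=\matr{R}$. The diagonal entry of $\matr{Q}_S$ at $v$ is $d_{S\cup\{v\}}$ for $v\notin S$, and $0$ for $v\in S$. By \eqref{eq:idempotent} and the trace equation,
\begin{equation*}
\matr{Q}_S^2\equiv d_S\matr{Q}_S,\qquad\tr\matr{Q}_S\equiv(k-|S|)\,d_S .
\end{equation*}
If $\|d_S\|>0$ and $|S|<k$, the second congruence yields a node $v\notin S$ with $\|d_{S\cup\{v\}}\|>0$. We therefore reach a set $S$ of size $k$ with $\|d_S\|>0$. For this set $L(\tr\matr{Q}_S^2)=0$, so all entries of $\matr{Q}_S$ have seminorm $0$.

For distinct $c,c'\in S$ we have $r_{cc'}d_S\equiv0$: subtract column $c'$ from column $c$ in the determinant and apply the block-inducing equations. With $\pi=\prod_{c\in S}r_{cc}$, it follows that
\begin{equation}\label{eq:diagonal}
d_S^2\equiv d_S\pi,\qquad d_S\adj(\matr{R}_{SS})\equiv d_S\Diag(\pi/r_{cc})_{c\in S}.
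\end{equation}
Use $S$ as the set of colours and define
\begin{equation*}
\omega=d_S\pi^t,\qquad u^*_{vc}=\frac{r_{vc}}{r_{cc}},\qquad L^*(f)=\frac{L(\omega^2f(\matr{U}^*))}{L(\omega^2)}.
\end{equation*}
Here $\|\omega\|=\|d_S^{t+1}\|>0$, because $\|d_S^j\|^2\leq\|d_S^{j-1}\|\,\|d_S^{j+1}\|$ for $1\leq j\leq t$. As before, the numerator involves a polynomial of degree at most $D$, and $L^*$ is non-negative on squares.

The block-inducing equations give $r_{vc}r_{vl}\equiv r_{vc}r_{cl}$. Taking for $l$ the node $c$, another node $c'\in S$, or a neighbour $w$ of $v$, we obtain
\begin{equation*}
r_{vc}^2\equiv r_{vc}r_{cc},\qquad d_Sr_{vc}r_{vc'}\equiv0,\qquad r_{vc}r_{wc}\equiv0 .
\end{equation*}
Thus $L^*$ vanishes on the multiples of the quadratic equations in \eqref{eq:binary}. For the linear equations, \eqref{eq:diagonal} gives
\begin{equation*}
d_S\pi\Big(1-\sum_{c\in S}u^*_{vc}\Big)\equiv d_S\,(\matr{Q}_S\e)_v,
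\end{equation*}
and we conclude by $\|(\matr{Q}_S\e)_v\|=0$ and Cauchy--Schwarz.
\end{proof}

For a bounded number of colours, the stages at which $\chi_t$ and $\hchi_t$ exclude a colouring thus agree up to a constant factor. A separation needs many colours.

\section{Graphs whose colour classes count}\label{sec:graphs}

\begin{example}
Let $x=x_1+x_2$ be a sum of two binary variables. Checking $x=0,1,2$ shows that
\begin{equation*}
-\frac{36}{1+x}+\frac{192}{2+x}-\frac{180}{3+x}=x\bmod 2 .
\end{equation*}
If a colouring has classes of sizes $1+x$, $2+x$ and $3+x$, then the parity of $x$ is a linear function of its projection matrix.
\end{example}

We now encode the matching equations as a colouring problem that has such classes for many partial sums. Let $H$ be a graph from Lemma \ref{lem:matching}, with edge set $[m]$ and $m$ large. Implicit constants depend only on the degree bound of $H$.

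Split $[m]$ into two intervals whose sizes differ by at most one, and continue recursively down to singletons. Let $\mc{I}$ be the family of all intervals of size at least two that occur, including $[m]$. The colours are
\begin{equation*}
0,\qquad i^+\text{ and }i^-\;\;(i\in[m]),\qquad(I,j)\;\;(I\in\mc{I},\ 0\leq j\leq|I|),
\end{equation*}
and $k$ is their number. A colour $c$ \emph{reads} $i\in[m]$ if $c=0$, or if $c=(I,j)$ with $i\in I$.

\begin{definition}
For an integer $M\geq m$, the graph $G(H,M)$ consists of a \emph{core} and of \emph{anchors}. Each node $v$ has a list $\ell(v)$ of colours. For $c\in\ell(v)$, an affine function $\xi_{vc}(\vect{x})$ indicates whether $v$ is meant to receive colour $c$. For $c\notin\ell(v)$ we put $\xi_{vc}=0$. The core nodes are the following.
\begin{center}
\begin{tabular}{|l|l|l|l|}
\hline
node $v$ & exists for & list $\ell(v)$ & functions $\xi$, in the same order\\
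\hline
$v_i$ & $i\in[m]$ & $i^+,\ i^-$ & $x_i,\ 1-x_i$\\
$p_{ic}$ & $c$ reading $i$ & $c,\ i^+$ & $x_i,\ 1-x_i$\\
$p'_{ic}$ & $c\neq0$ reading $i$ & $c,\ i^+$ & $x_i,\ 1-x_i$\\
$q_{ic}$ & $c$ reading $i$ & $i^-,\ c$ & $x_i,\ 1-x_i$\\
$o_h$ & $h\in V(H)$ & $i^-$ for all $i\ni h$ & $x_i$\\
\hline
\end{tabular}
\end{center}
The core edges are
\begin{itemize}
\item the edges of the triangles $v_ip_{ic}q_{ic}$ and $v_ip'_{ic}q_{ic}$,
\item the edges $p_{i0}p_{i'0}$ for distinct $i,i'$ with a common end in $H$,
\item the edges $o_hv_i$ for $i\ni h$.
\end{itemize}
For each colour $c$, the anchor $A_c$ is a stable set of $M_c$ further nodes $v$ with $\ell(v)=\{c\}$ and $\xi_{vc}=1$. Here $M_c=M+j$ if $c=(I,j)$, and $M_c=M$ otherwise. The nodes of $A_c$ are adjacent to exactly those nodes whose list does not contain $c$.
\end{definition}

The ends of every core edge have exactly one colour in common, which we call the \emph{colour of the edge}. Let $P_c$ be the set of core nodes whose list contains $c$. The intended size of class $c$ is
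\begin{equation*}
s_c(\vect{x}):=M_c+\sum_{v\in P_c}\xi_{vc}(\vect{x}).
\end{equation*}
The twins $p'_{ic}$ exist only for $c\neq0$, and so
\begin{equation}\label{eq:sizes}
s_0(\vect{x})=M+m,\qquad s_{(I,j)}(\vect{x})=M+|I|+j+\vect{x}(I).
\end{equation}
The intervals that contain a given $i$ have total size $O(m)$. Writing $n$ for the number of nodes, we thus have
\begin{equation}\label{eq:parameters}
k=\Theta(m\log m),\qquad|P_c|=O(m),\qquad n=\Theta(kM).
\end{equation}

\begin{lemma}\label{lem:binary}
The graph $G=G(H,M)$ satisfies $\chi(G)\leq k+1$, and $\chi_t(G)\leq k$ for some $t=\Omega(m)$.
\end{lemma}
\begin{proof}
Give the stable set $\{o_h\mid h\in V(H)\}$ a new colour, and colour the other nodes according to $\xi_{vc}(\vect{0})$. This is a colouring with $k+1$ colours.

The affine substitution $u_{vc}=\xi_{vc}(\vect{x})$ turns every equation in \eqref{eq:binary} either into $0=0$ or, up to sign, into an equation in \eqref{eq:matching} of the same degree. Composing it with the functional of Lemma \ref{lem:matching} proves the second claim.
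\end{proof}

\section{The fourth stage of the projection hierarchy}\label{sec:fourth}

Throughout this section, $G=G(H,M)$, and $M$ is large enough that $|P_c|\leq M/10$ for all $c$. We fix a moment functional $L$ of stage $t\geq4$ for the projection model of $G$ and put
\begin{equation*}
\tau:=L(\tr\matr{R})-k .
\end{equation*}
Our goal is a positive lower bound on $\tau$. We will define a defect $\gamma$, show by counting that it cannot be too small, and then bound it in terms of $\tau$.

\subsection{Linear Substitutes for the Binary Variables}

For each colour $c$, define the polynomials
\begin{equation*}
\vect{y}_c=(y_{vc})_{v}:=\matr{R}\e_{A_c},\qquad\rho_c:=\frac{\la\e_{A_c},\vect{y}_c\ra}{M_c},\qquad\beta_c:=1-\rho_c
\end{equation*}
of degree one. If $A_c$ lies in a colour class of size $s$, then $\rho_c=M_c/s$, and $\vect{y}_c$ is $\rho_c$ times the characteristic vector of the class. From \eqref{eq:projection} and \eqref{eq:idempotent} we get
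\begin{equation}\label{eq:y}
\begin{gathered}
\matr{R}\vect{y}_c\equiv\vect{y}_c,\qquad\la\vect{y}_c,\vect{y}_c\ra\equiv M_c\rho_c,\qquad\la\vect{y}_c,\vect{y}_{c'}\ra\equiv0\;\;(c\neq c'),\\
\la\e,\vect{y}_c\ra\equiv M_c,\qquad y_{vc}\equiv0\;\;(c\notin\ell(v)).
\end{gathered}
\end{equation}
The last two congruences imply
\begin{equation}\label{eq:beta}
M_c\beta_c\equiv\sum_{v\in P_c}y_{vc}.
\end{equation}

We say that a polynomial $f$ is \emph{bounded by $b$} if $\|fg\|\leq b\|g\|$ for all $g$ with $\deg f+\deg g\leq t$. Such bounds add under sums and multiply under products.

\begin{lemma}\label{lem:bounded}
For $v\in P_c$, the polynomial $y_{vc}$ is bounded by $|P_c|^{1/2}=O(\sqrt m)$. The polynomial $\beta_c$ is bounded by $|P_c|/M_c\leq1/10$.
\end{lemma}
\begin{proof}
Computing $\la\e_{A_c}-\vect{y}_c,\e_{A_c}-\vect{y}_c\ra$ in two ways gives
\begin{equation*}
\sum_{v\in A_c}(1-y_{vc})^2+\sum_{v\in P_c}y_{vc}^2\equiv M_c\beta_c\equiv\sum_{v\in P_c}y_{vc}.
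\end{equation*}
This can be rearranged to
\begin{equation*}
|P_c|-\sum_{v\in P_c}y_{vc}^2\equiv\sum_{v\in P_c}(1-y_{vc})^2+2\sum_{v\in A_c}(1-y_{vc})^2 .
\end{equation*}
Multiplying by $g^2$ and applying $L$ yields $\sum_{v\in P_c}\|y_{vc}g\|^2\leq|P_c|\,\|g\|^2$, which proves the first claim. It also gives $\sum_{v\in P_c}\|y_{vc}g\|\leq|P_c|\,\|g\|$, so the second claim follows from \eqref{eq:beta}.
\end{proof}

By \eqref{eq:sizes}, the intended size of class $0$ does not depend on $\vect{x}$. This suggests the following substitutes of degree one for $x_i$ and for $1/\rho_c$:
\begin{equation*}
\hat{x}_i:=\frac{M+m}{M}\,y_{p_{i0},0},\qquad\sigma_c:=\frac{s_c(\hat{\vect{x}})}{M_c}.
\end{equation*}
Note that $\hat{x}_i=\sigma_0y_{p_{i0},0}$ is bounded by $O(\sqrt m)$, and that $\sigma_c-1$ is bounded by $O(m^{3/2}/M)$.

\begin{definition}
The \emph{defect} $\gamma$ of $L$ is the largest of the numbers
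\begin{equation*}
\|\hat{x}_i^2-\hat{x}_i\|,\qquad\Big\|1-\sum_{i\ni h}\hat{x}_i\Big\|,\qquad\|1-\sigma_c\rho_c\|,
\end{equation*}
taken over all $i\in[m]$, all $h\in V(H)$ and all colours $c$.
\end{definition}

\subsection{Counting with Reciprocals}

\begin{lemma}\label{lem:counting}
The defect satisfies $\gamma\geq M^{-O(m)}$.
\end{lemma}
\begin{proof}
For $c=(I,j)$, put $z_{I,j}=\rho_c/M_c$ and $b_I=M+|I|$. The linear polynomial $z_{I,j}$ is bounded by $1$, and by \eqref{eq:sizes},
\begin{equation}\label{eq:reciprocal}
\|1-(b_I+j+\hat{\vect{x}}(I))\,z_{I,j}\|\leq\gamma .
\end{equation}
Let $\matr{C}_I$ be the Cauchy matrix with entries $1/(b_I+j+a)$ for $0\leq j,a\leq|I|$. Its inverse is given by the classical formula \cite[Section 1.2.3]{Knuth97}
\begin{equation*}
(\matr{C}_I^{-1})_{aj}=\frac{\prod_{l=0}^{|I|}(b_I+j+l)(b_I+l+a)}{(b_I+j+a)\prod_{l\neq j}(j-l)\prod_{l\neq a}(a-l)},
\end{equation*}
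so its entries have absolute value at most $(2M)^{2|I|+2}$.

We define polynomials $\phi_{I,a}$ of degree one that play the role of indicators of $\hat{\vect{x}}(I)=a$:
\begin{equation*}
\phi_{\{i\},0}=1-\hat{x}_i,\qquad\phi_{\{i\},1}=\hat{x}_i,\qquad\phi_{I,a}=\sum_{j=0}^{|I|}(\matr{C}_I^{-1})_{aj}\,z_{I,j}\quad(I\in\mc{I},\ 0\leq a\leq|I|).
\end{equation*}
Each $\phi_{I,a}$ is bounded by $M^{O(|I|)}$. Let $\gamma_I$ be the largest of the numbers
\begin{equation*}
\gamma,\qquad\Big\|1-\sum_a\phi_{I,a}\Big\|,\qquad\|(\hat{\vect{x}}(I)-a)\phi_{I,a}\|\quad(0\leq a\leq|I|).
\end{equation*}
For singletons, $\gamma_I=\gamma$. We claim that if $I\in\mc{I}$ is split into $J$ and $K$, then
\begin{equation}\label{eq:recursion}
\gamma_I\leq M^{O(|I|)}\max(\gamma_J,\gamma_K).
\end{equation}

To prove this, write $f\approx g$ if $\|f-g\|\leq M^{O(|I|)}\max(\gamma_J,\gamma_K)$. The quadratic polynomials
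\begin{equation*}
\psi_a=\sum_{a'+a''=a}\phi_{J,a'}\phi_{K,a''}\qquad(0\leq a\leq|I|)
\end{equation*}
are bounded by $M^{O(|I|)}$. Their sum is $(\sum_{a'}\phi_{J,a'})(\sum_{a''}\phi_{K,a''})$, and in each term of $\psi_a$ we can write $\hat{\vect{x}}(I)-a=(\hat{\vect{x}}(J)-a')+(\hat{\vect{x}}(K)-a'')$. Hence
\begin{equation}\label{eq:psi}
\sum_a\psi_a\approx1,\qquad(\hat{\vect{x}}(I)-a)\psi_a\approx0 .
\end{equation}
Multiply \eqref{eq:reciprocal} by $\psi_a$, and the second relation in \eqref{eq:psi} by $z_{I,j}$. Both products have degree $4\leq t$, and we get
\begin{equation*}
\psi_a\approx(b_I+j+\hat{\vect{x}}(I))\,z_{I,j}\psi_a\approx(b_I+j+a)\,z_{I,j}\psi_a .
\end{equation*}
Therefore
\begin{equation*}
z_{I,j}\approx\sum_az_{I,j}\psi_a\approx\sum_a\frac{\psi_a}{b_I+j+a}\qquad(0\leq j\leq|I|).
\end{equation*}
Applying $\matr{C}_I^{-1}$ gives $\phi_{I,a}\approx\psi_a$. So \eqref{eq:psi} also holds with $\phi_{I,a}$ in place of $\psi_a$, which is \eqref{eq:recursion}. The quadratic polynomials $\psi_a$ have been replaced by linear ones, and this keeps the degree from growing along the recursion.

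The constant in \eqref{eq:recursion} does not depend on $I$, and the sizes of a chain of nested intervals sum to $O(m)$. Thus $\gamma_{[m]}\leq M^{O(m)}\gamma$. Let $N=|V(H)|\leq2m$. As every edge of $H$ has two ends,
\begin{equation*}
\|N/2-\hat{\vect{x}}([m])\|=\frac12\Big\|\sum_h\Big(1-\sum_{i\ni h}\hat{x}_i\Big)\Big\|\leq m\gamma .
\end{equation*}
It follows that $|N/2-a|\cdot\|\phi_{[m],a}\|\leq M^{O(m)}\gamma$ for all $a$. Since $N$ is odd, $|N/2-a|\geq1/2$, and so
\begin{equation*}
1=\|1\|\leq\gamma_{[m]}+\sum_a\|\phi_{[m],a}\|\leq M^{O(m)}\gamma .\qedhere
\end{equation*}
\end{proof}

\subsection{The Residual Matrix}

An actual projection matrix of trace $k$ would equal $\sum_c\vect{y}_c\vect{y}_c^\T/(M_c\rho_c)$, because the $k$ vectors $\vect{y}_c$ are non-zero, orthogonal and in its range. We cannot divide by $\rho_c$, and clearing all $k$ denominators would cost too many stages. Instead, we use polynomial estimates $\lambda_c$ of $1/\rho_c$.

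\begin{definition}
Polynomials $\lambda_c$ of degree $d\geq1$, one for each colour, are \emph{admissible} if $t\geq2d+2$ and each $\lambda_c-1$ is bounded by $1/10$. For admissible polynomials we put
\begin{equation*}
\matr{\Delta}:=\matr{R}-\sum_c\frac{\lambda_c}{M_c}\vect{y}_c\vect{y}_c^\T,\qquad\delta^2:=\sum_{v,w}\|\Delta_{vw}\|^2,\qquad\eta:=\sqrt n\,\delta,
\end{equation*}
as well as $\tu_{vc}:=\lambda_cy_{vc}$ and $\tilde{x}_i:=\tu_{p_{i0},0}$.
\end{definition}

In the next two lemmas, seminorms are taken only of polynomials of degree at most $\max(d+3,2d+2)\leq t$.

\begin{lemma}\label{lem:residual}
For admissible polynomials $\lambda_c$, the following holds:
\begin{enumerate}[(i)]
\item $\delta^2=\tau+\sum_c\|1-\lambda_c\rho_c\|^2$,
\item $\|1-\sum_{c\in\ell(v)}\tu_{vc}\|\leq\eta$ for every node $v$,
\item $\|y_{vc}y_{wc}\|=O(\eta)$ for every core edge $vw$ of colour $c$.
\end{enumerate}
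\end{lemma}
\begin{proof}
By \eqref{eq:idempotent} and \eqref{eq:y},
\begin{equation}\label{eq:square}
\matr{\Delta}^2\equiv\matr{R}-\sum_c\frac{\kappa_c}{M_c}\vect{y}_c\vect{y}_c^\T,\qquad\kappa_c:=2\lambda_c-\lambda_c^2\rho_c=1-(\lambda_c-1)^2+\beta_c\lambda_c^2 .
\end{equation}
Taking traces gives $\tr\matr{\Delta}^2\equiv\tr\matr{R}-\sum_c\kappa_c\rho_c=\tr\matr{R}-k+\sum_c(1-\lambda_c\rho_c)^2$, which proves (i).

Next, $(\matr{\Delta}\e)_v\equiv1-\sum_{c\in\ell(v)}\tu_{vc}$ and $\|(\matr{\Delta}\e)_v\|\leq\sum_w\|\Delta_{vw}\|\leq\eta$. This proves (ii).

For (iii), let $f=y_{vc}y_{wc}$. As $r_{vw}\equiv0$ and $\ell(v)\cap\ell(w)=\{c\}$, we get $\kappa_cf\equiv-M_c(\matr{\Delta}^2)_{vw}$ from \eqref{eq:square}. By Cauchy--Schwarz, Lemma \ref{lem:bounded} and \eqref{eq:parameters},
\begin{equation*}
L(\kappa_cf^2)\leq M_c\sum_l\|y_{vc}\Delta_{vl}\|\,\|y_{wc}\Delta_{lw}\|\leq M_c|P_c|\,\delta^2=O(\eta^2).
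\end{equation*}
On the other hand, $\lambda_c-1$ and $\beta_c$ are bounded by $1/10$, so
\begin{equation*}
L(\kappa_cf^2)\geq\|f\|^2-\|(\lambda_c-1)f\|^2-\|\beta_c\lambda_cf\|\,\|\lambda_cf\|\geq\tfrac12\|f\|^2 .\qedhere
\end{equation*}
\end{proof}

Parts (ii) and (iii) say that the $\tu_{vc}$ behave approximately like a list colouring of the core. The core is rigid enough for this to determine them.

\begin{lemma}\label{lem:rigid}
For admissible polynomials $\lambda_c$, every core node $v$ and every $c\in\ell(v)$,
\begin{equation}\label{eq:rigid}
\|\tu_{vc}-\xi_{vc}(\tilde{\vect{x}})\|=O(m^2\eta).
\end{equation}
Moreover, $\|\tilde{x}_i^2-\tilde{x}_i\|$ and $\|1-\sum_{i\ni h}\tilde{x}_i\|$ are $O(m^3\eta)$ for all $i$ and $h$.
\end{lemma}
\begin{proof}
Call a path in the core \emph{forcing} if at each inner node the two edges of the path have different colours, and these two colours form the whole list of the node. Consider a forcing path from $v$ to $w$ with $l\leq4$ edges, whose first edge has colour $c$ and whose last edge has colour $c'$. We say that $(v,c)$ and $(w,c')$ \emph{conflict}, and we claim that
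\begin{equation*}
\|y_{vc}y_{wc'}\|=O(m^{l/2}\eta).
\end{equation*}
For $l=1$ this follows from Lemma \ref{lem:residual}(iii). For $l\geq2$, let $w'$ be the node before $w$, with list $\{c'',c'\}$. Then
\begin{equation*}
y_{vc}y_{wc'}=y_{vc}y_{wc'}(1-\tu_{w'c''}-\tu_{w'c'})+\lambda_{c''}y_{wc'}\,(y_{vc}y_{w'c''})+\lambda_{c'}y_{vc}\,(y_{w'c'}y_{wc'}).
\end{equation*}
By Lemma \ref{lem:bounded}, Lemma \ref{lem:residual} and induction, the three terms have seminorms $O(m\eta)$, $O(m^{l/2}\eta)$ and $O(m^{1/2}\eta)$. This proves the claim.

Write $f\approx g$ for $\|f-g\|=O(m^2\eta)$. Conflicting pairs satisfy $\tu_{vc}\tu_{wc'}\approx0$. Now let $(v,c)$ and $(w,c')$ be two pairs such that $(v,c)$ conflicts with $(w,b)$ for all $b\in\ell(w)\setminus\{c'\}$, and $(w,c')$ conflicts with $(v,b)$ for all $b\in\ell(v)\setminus\{c\}$. Lemma \ref{lem:residual}(ii) then gives
\begin{equation*}
\tu_{vc}\approx\tu_{vc}\sum_{b\in\ell(w)}\tu_{wb}\approx\tu_{vc}\tu_{wc'}\approx\tu_{wc'}\sum_{b\in\ell(v)}\tu_{vb}\approx\tu_{wc'} .
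\end{equation*}
This applies to $(v_i,i^+)$ together with each of the following pairs:
\begin{itemize}
\item $(p_{ic},c)$, by the forcing paths $v_ip_{ic}$ and $v_iq_{ic}p_{ic}$, and likewise $(p'_{ic},c)$,
\item $(q_{ic},i^-)$, by the forcing paths $v_ip_{ic}q_{ic}$ and $v_iq_{ic}$,
\item $(o_h,i^-)$, by the forcing paths $v_ip_{i0}p_{i'0}v_{i'}o_h$ for $i'\ni h$ with $i'\neq i$, and $v_io_h$.
\end{itemize}
These are all the other pairs with $\xi_{vc}=x_i$, and $(p_{i0},0)$ is among them. Hence \eqref{eq:rigid} holds whenever $\xi_{vc}=x_i$. For the pairs with $\xi_{vc}=1-x_i$ it then follows from Lemma \ref{lem:residual}(ii).

Lemma \ref{lem:residual}(ii) at the node $o_h$ now yields $\sum_{i\ni h}\tilde{x}_i\approx1$. Finally,
\begin{equation*}
\tilde{x}_i(1-\tilde{x}_i)=\tilde{x}_i\,(1-\tilde{x}_i-\tu_{q_{i0},0})+\tu_{p_{i0},0}\,\tu_{q_{i0},0}
\end{equation*}
has seminorm $O(m^{5/2}\eta)$.
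\end{proof}

\subsection{The Separation}

Lemma \ref{lem:residual}(i) bounds the residual in terms of $\tau$ and the errors of the estimates $\lambda_c$. For $\lambda_c=\sigma_c$, Lemma \ref{lem:rigid} bounds these errors by a small multiple of the residual itself, so they can be absorbed.

\begin{theorem}\label{thm:main}
For infinitely many $k$, there is a graph $G$ with at most $k^{10}$ nodes such that
\begin{equation*}
\hth_4(G)\geq k+2^{-O(k)},\qquad\lceil\hth_4(G)\rceil=\hchi_4(G)=\chi(G)=k+1,
\end{equation*}
while $\chi_t(G)\leq k$ for some $t=\Omega(k/\log k)$.
\end{theorem}
\begin{proof}
Let $G=G(H,M)$ with $M=m^9$ and $m$ large. By \eqref{eq:parameters}, we have $m=\Theta(k/\log k)$ and $n\leq k^{10}$. In view of Lemma \ref{lem:binary} and \eqref{eq:chain}, only the lower bound on $\hth_4(G)$ remains to be shown.

Let $L$ have stage $4$. The polynomials $\lambda_c=\sigma_c$ are admissible with $d=1$, and for this choice $\tilde{\vect{x}}=\hat{\vect{x}}$. By \eqref{eq:beta} and the definition of $\sigma_c$,
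\begin{equation*}
1-\sigma_c\rho_c=\sigma_c\beta_c-(\sigma_c-1)\equiv\frac1{M_c}\sum_{v\in P_c}\big(\tu_{vc}-\xi_{vc}(\tilde{\vect{x}})\big).
\end{equation*}
Lemma \ref{lem:rigid} therefore gives $\|1-\sigma_c\rho_c\|=O(m^3\eta/M)$ and $\gamma=O(m^3\eta)$. We insert the first bound into Lemma \ref{lem:residual}(i) and use $\eta^2=O(kM\delta^2)$ to obtain
\begin{equation*}
\delta^2\leq\tau+O\Big(\frac{k^2m^6}{M}\Big)\delta^2=\tau+O\Big(\frac{\log^2m}{m}\Big)\delta^2 .
\end{equation*}
For large $m$ this means $\delta^2\leq2\tau$, and hence $\gamma^2\leq m^{O(1)}\tau$. Lemma \ref{lem:counting} now yields $\tau\geq m^{-O(m)}=2^{-O(k)}$.
\end{proof}

By Theorem \ref{thm:conversion}, stage $10(k+1)$ of the binary model excludes $k$ colours on every graph with $\hchi_4(G)>k$. Theorem \ref{thm:main} shows that this is optimal up to a factor $O(\log k)$.

\begin{remark}
This section used only the equations $\matr{R}^2=\matr{R}$, $\matr{R}\e=\e$ and $r_{vw}=0$ on the edges. The lower bound on $\hth_4$ therefore remains valid if non-negativity is dropped and the block-inducing equations are replaced by $\matr{R}^2=\matr{R}$, which says precisely that the eigenvalues are binary.
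\end{remark}

\begin{remark}
The dependence of $\matr{R}$ on the class sizes causes the weak bounds on unions of cliques in \cite{Silvestri17}. Here it is the source of the strength. To see this, delete the twins $p'_{ic}$ from $G$. The remaining graph $G^-$ is a retract of $G$, so $\chi$ and all $\chi_t$ are unchanged. But now each $s_c$ depends on at most one variable $x_i$, so $1/s_c$ agrees at binary points with an affine function $\zeta_c$ of that variable. Modulo \eqref{eq:matching} and in bounded degree, the cubic polynomials $r_{vw}=\sum_c\zeta_c\xi_{vc}\xi_{wc}$ are sums of squares and satisfy \eqref{eq:projection} and $\tr\matr{R}=k$. Thus $\hchi_t(G^-)\leq k$ for some $t=\Omega(k/\log k)$. Duplicating nodes brings the required stage down from $\Omega(k/\log k)$ to at most $4$.
\end{remark}

\section{Extension to fewer nodes and larger gaps}\label{sec:extension}

Large anchors were needed only to absorb the errors of the estimates $\lambda_c$. At a higher stage, better estimates do the same job.

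\begin{theorem}\label{thm:sqrt}
Let $0<\varepsilon<1/2$ and $t_0=2\lceil6/\varepsilon\rceil+4$. For infinitely many $n$, there is a graph $G$ with $n$ nodes such that
\begin{equation*}
\chi_t(G)<\hth_{t_0}(G)\leq\lceil\hth_{t_0}(G)\rceil=\chi(G)\qquad\forall\, t\leq n^{1/2-\varepsilon}.
\end{equation*}
\end{theorem}
\begin{proof}
In this proof, constants may depend on $\varepsilon$. Let $G=G(H,M)$ with $M=\lceil m^{1+\varepsilon}\rceil$ and $m$ large. Then $n=O(m^{2+\varepsilon}\log m)$, so $n^{1/2-\varepsilon}=o(m)$. By Lemma \ref{lem:binary}, it suffices to show $\hth_{t_0}(G)>k$.

Let $L$ have stage $t_0$, put $\nu=\lceil6/\varepsilon\rceil$ and choose
\begin{equation*}
\lambda_c=1+\beta_c+\cdots+\beta_c^{\nu-1}+\beta_c^\nu\sigma_c,\qquad\text{so that}\qquad1-\lambda_c\rho_c=\beta_c^\nu(1-\sigma_c\rho_c).
\end{equation*}
Since $\beta_c$ is bounded by $O(m^{-\varepsilon})$ and $\sigma_c$ by $O(\sqrt m)$, these polynomials are admissible with $d=\nu+1$.

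Averaging Lemma \ref{lem:residual}(ii) over $v\in A_c$ gives $\|1-\lambda_c\rho_c\|\leq\eta$. By \eqref{eq:beta}, we have $\lambda_c\equiv\lambda_c\rho_c+\frac1{M_c}\sum_{v\in P_c}\tu_{vc}$. Together with Lemma \ref{lem:rigid}, this shows
\begin{equation*}
\|\lambda_c-s_c(\tilde{\vect{x}})/M_c\|=O(m^2\eta).
\end{equation*}
For $c=0$ it reads $\|\lambda_0-\sigma_0\|=O(m^2\eta)$. Multiplying by $y_{p_{i0},0}$ yields $\|\tilde{x}_i-\hat{x}_i\|=O(m^{5/2}\eta)$. Consequently $\|\lambda_c-\sigma_c\|$, and then $\|1-\sigma_c\rho_c\|$, are $O(m^{5/2}\eta)$ for every $c$. As $\tilde{x}_i$ and $\hat{x}_i$ are bounded by $O(\sqrt m)$, the last two estimates of Lemma \ref{lem:rigid} carry over from $\tilde{\vect{x}}$ to $\hat{\vect{x}}$. Altogether, $\gamma=O(m^3\eta)$.

Since $kn=O(m^5)$ and $\varepsilon\nu\geq6$, Lemma \ref{lem:residual}(i) gives
\begin{equation*}
\delta^2\leq\tau+O(k\,m^{-2\varepsilon\nu}\gamma^2)\leq\tau+O(1/m)\,\delta^2 .
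\end{equation*}
As before, $\gamma^2\leq m^{O(1)}\tau$, and Lemma \ref{lem:counting} shows $\tau\geq m^{-O(m)}$.
\end{proof}

The margin in Theorem \ref{thm:main} is visible in the first $O(k)$ bits of the optimal value. We can also make it large, at the price of more nodes.

\begin{corollary}\label{cor:join}
For every fixed $t$, there are arbitrarily large graphs $G$, with $n$ nodes, such that
\begin{equation*}
\hth_4(G)-\chi_t(G)=\Omega(n).
\end{equation*}
For every $0<\varepsilon<1$, there are arbitrarily large graphs with $\hth_4(G)-\chi_t(G)\geq n^{1-\varepsilon}$ for some $t=\Omega(\varepsilon\log n/\log\log n)$.
\end{corollary}
\begin{proof}
Take $G_0$, $k$ and $t=\Omega(k/\log k)$ from Theorem \ref{thm:main}. Let $G$ be the join of $q$ copies of $G_0$, in which any two nodes from different copies are adjacent. Substituting the variables of the binary model of $G_0$ into each copy, with disjoint sets of colours, shows $\chi_t(G)\leq qk$.

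In the projection model of $G$, the edge equations make $\matr{R}$ block diagonal. A moment functional thus restricts to one for each copy, and $\hth_4(G)\geq q\,\hth_4(G_0)$. Since $n\leq qk^{10}$, there is an absolute constant $C\geq1$ with
\begin{equation*}
\hth_4(G)-\chi_t(G)\geq2^{-Ck}n .
\end{equation*}
For the first claim, fix a sufficiently large $k$ and let $q$ grow. For the second, take $q=\lceil2^{Ck/\varepsilon}\rceil$. Then $2^{Ck}\leq n^\varepsilon$ and $k\leq\log_2n=O(k/\varepsilon)$.
\end{proof}

\section{Conclusion}

Under the method of moments, binary entries and binary eigenvalues give tests for $k$-colourability that can be converted into each other at the cost of a factor $O(k)$ in the stage. When $k$ grows, binary entries are not always superior. The fourth stage of the projection hierarchy can exclude colourings that survive $\Omega(k/\log k)$ stages of the binary hierarchy, which is the largest possible separation up to a logarithm. In particular, the inequality $\hth\leq\vartheta^+$ has no analogue that bounds $\hth_4$ by a fixed stage of the binary model.

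Several questions remain. We do not know whether the logarithm can be removed, or whether one of the first three stages already gives a separation. Our gaps are additive, and it would be interesting to know whether $\hth_4(G)/\chi_t(G)$ can stay bounded away from $1$ as $t$ grows. Finally, our graphs were designed so that their class sizes encode useful partial sums. One may ask for which naturally occurring instances a well-chosen duplication of nodes has the same effect.

\end{document}
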